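# Imbalance and Convergence of Gradient Flow on Linear Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a linear network conserves one imbalance matrix per hidden layer, and these matrices can force exponential convergence for every target. Known conditions for this require at most three layers, or imbalance matrices of a special form. We remove both restrictions. For any depth, any common hidden width and any imbalance, we define a level of imbalance $\Delta$ and prove that it controls the best guaranteed rate from above and below, with constants that depend only on the depth. If $\Delta>0$, every network with the given imbalance converges exponentially on every target. If $\Delta=0$, some such network does not train at all on some target. The level is computed by linear programming, and from four layers on, deciding whether it vanishes contains Horn's problem on eigenvalues of sums of matrices. Finally, we find the sharp width at which Gaussian initialization carries the guarantee. For data of rank $r$ and $m$ outputs, it is $(\sqrt r+\sqrt m)^2/2$ with two layers and $(3+2\sqrt2)\max\{r,m\}$ with three. With four or more layers the guarantee fails with probability tending to one as the width grows.

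## 1 Introduction

Many convergence proofs for overparametrized networks show that the weights barely move. Conservation laws offer an argument that survives large movement. They confine training to a set fixed by the initialization, and if that set contains no degenerate network, training cannot stall.

Min et al. (2021) carried out this argument for linear networks with one hidden layer. They extracted a single number from the conserved imbalance matrix, its level of imbalance, and showed that it bounds the convergence rate from below. They also showed that wide random networks have a positive level, and proposed extending the theory to deeper networks.

The extension has been partial. A deep network has several imbalance matrices, which are usually indefinite and need not commute with the Gram matrices of the layers. Moreover, the rate depends on products of layers, and the conservation laws do not mention these products. It has therefore been unknown which imbalances guarantee convergence, and whether random initialization supplies one beyond three layers.

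We answer both questions for networks whose hidden layers have a common width.

1. In Section 3, we define a level of imbalance $\Delta$ for networks with $L$ layers. The best rate $\alpha^*$ guaranteed by the imbalance $D$ satisfies
$$(\Delta/2)^{L-1}\le\alpha^*\le C_L(\|D\|+\Delta)^{L-2}\Delta .$$
No assumption is made on signs, ranks or eigenvectors, and both bounds are attained up to factors depending on $L$.
2. In the same section, we show that $\Delta$ is a piecewise linear function of the eigenvalues of $D$, computable from them in polynomial time at each fixed depth.
3. In Section 4, we evaluate $\Delta$ in closed form for orthogonal hidden layers, and we determine at every depth when it is positive under Gaussian initialization.

The main tool is a flow that removes the signal a network carries along one input direction, in exchange for a rank-one change of a single Gram matrix. It turns a condition on a product of layers into conditions on one layer at a time.

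### 1.1 Other Related Work

**Convergence from imbalance.** The conservation laws appear in Arora et al. (2018) and Du et al. (2018). Two-layer rates are given by Tarmoun et al. (2021), Min et al. (2021) and Zhang and Peyré (2026).

Two papers are closest to ours. Min et al. (2023) bound the rate for three layers, and for any depth when the imbalance matrices are semidefinite with a single change of sign. Al Mamun et al. (2027) prove that the latter bound is optimal, and that the three-layer bound is positive for sufficiently wide Gaussian networks. Within their ranges, these bounds can be sharper than our general one. Table 1 compares the ranges.

| Layers | Imbalance | Result | Reference |
|---|---|---|---|
| 2 | arbitrary | lower bound, with tightness analysis | Min et al. (2021) |
| 3 | arbitrary | lower bound | Min et al. (2023) |
| any | semidefinite, one sign change | exact rate | Min et al. (2023), Al Mamun et al. (2027) |
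| **any** | **arbitrary** | **exact criterion, two-sided bound** | this paper |

*Table 1: Convergence guarantees that use only the imbalance.*

**Other routes to convergence.** Further guarantees use a margin (Arora et al., 2019), a specially designed initialization (Wu et al., 2019), lazy training (Du and Hu, 2019) or an infinite-width limit (Chizat et al., 2024). The networks at which the product map is degenerate were described by Trager et al. (2020).

**Horn's problem.** Horn (1962) asked which spectra can occur for Hermitian matrices $A$, $B$ and $A+B$. The solution is due to Klyachko (1998) and Knutson and Tao (1999); see Fulton (2000). Chains of such problems describe which imbalances occur at all, as a case of moment cones of quivers (Chindris, 2006; Vergne and Walter, 2023). Our question adds rank conditions on products of layers. The flow we use to remove them is modelled on the gradient-Hamiltonian flow of a degeneration (see Harada and Kaveh, 2015), although the proof needs only linear algebra and calculus.

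### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric $h\times h$ matrix $S$, the vector $\lambda(S)$ lists its eigenvalues in decreasing order, with $\lambda_i(S)=0$ for $i>h$. The matrix $S_+$ is its positive part. We put $W_{j:i}=W_j\cdots W_i$, which is the identity when $j<i$.

## 2 Problem Setup

We train the network $x\mapsto W_L\cdots W_1x$, with $L\ge2$ layers, hidden width $h$ and $m$ outputs, by gradient flow on
$$\mathcal L=\tfrac12\|Y-XW_{L:1}^T\|_F^2 .$$
The data matrix $X$ has rank $r\geq1$. We assume no relation between $r$, $m$ and $h$.

### 2.1 Reparametrization and the Guaranteed Rate

The restriction of $W_1$ to $\ker X$ neither moves nor affects the loss. As in Min et al. (2021), we discard it and take $W_1\in\mathbb R^{h\times r}$. Then
$$\mathcal L-\mathcal L^*=\tfrac12\|(W_{L:1}-\Theta)\Sigma_x^{1/2}\|_F^2,$$
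where $\mathcal L^*$ is the least-squares optimum and $\Sigma_x\succ0$ holds the nonzero eigenvalues of $X^TX$. Every target $\Theta\in\mathbb R^{m\times r}$ arises from some $Y$. The flow is
$$\dot W_j=-W_{L:j+1}^T\,G\,W_{j-1:1}^T,\qquad G=(W_{L:1}-\Theta)\Sigma_x .$$
It exists for all $t\ge0$, because $\int\sum_j\|\dot W_j\|_F^2\,dt\le\mathcal L(0)$. Since $\dot W_jW_j^T=W_{j+1}^T\dot W_{j+1}$, it conserves the *imbalance*
$$D_j(W)=W_jW_j^T-W_{j+1}^TW_{j+1},\qquad 1\le j<L .$$
For $D=(D_1,\dots,D_{L-1})$, put $\|D\|=\sum_j\|D_j\|$. Define
$$\alpha(W)=\min_{\|G\|_F=1}\sum_{j=1}^L\|W_{L:j+1}^TGW_{j-1:1}^T\|_F^2,\qquad \alpha^*(D)=\inf_{D(W)=D}\alpha(W).$$
We have $\dot{\mathcal L}\le-\alpha(W)\|G\|_F^2$ and $\|G\|_F^2\ge2\lambda_r(\Sigma_x)(\mathcal L-\mathcal L^*)$. Hence
$$\mathcal L(t)-\mathcal L^*\le e^{-2\lambda_r(\Sigma_x)\alpha^*(D)t}\,(\mathcal L(0)-\mathcal L^*).\tag{1}$$
When $\Sigma_x=I$, differentiating at $t=0$ shows that no larger exponent works for all targets and all networks with imbalance $D$. Thus $\alpha^*(D)$ is the best rate that the imbalance guarantees.

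## 3 Convergence Analysis for Linear Networks of Any Depth

### 3.1 Warm-up: Scalar Layers

Let $r=h=m=1$. The imbalance fixes the squared weights up to a common shift, so $W_j^2=s+c_j$ with $\min_jc_j=0$ and $s\ge0$. The quantity $\alpha(W)=\sum_j\prod_{i\ne j}W_i^2$ increases with $s$. Therefore $\alpha^*$ is the product of the $L-1$ largest $c_j$, and it is positive exactly when the second smallest $c_j$ is positive.

This answer can be put in a form that extends to matrices. Consider the first $l$ layers alone, with their imbalances fixed and their product equal to zero. Their last squared weight must be $A_l=c_l-\min_{i\le l}c_i$. These numbers obey Lindley's (1952) recursion
$$A_1=0,\qquad A_{j+1}=(A_j-D_j)_+ .$$
Likewise, if the last $L-l$ layers have product zero, their first squared weight is $B_l$, where $B_{L-1}=0$ and $B_{j-1}=(B_j+D_j)_+$.

The two halves fit together when $A_l-B_l=D_l$. The smallest mismatch $\min_l|A_l-B_l-D_l|$ equals the second smallest $c_j$.

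### 3.2 Main Results

For matrices, the recursion becomes set-valued. Define sets of positive semidefinite $h\times h$ matrices by
$$\mathcal A_1=\{A\succeq0:\operatorname{rank}A<r\},\qquad \mathcal B_{L-1}=\{B\succeq0:\operatorname{rank}B<m\},$$
and by the following two rules.

- $\mathcal A_{j+1}$ consists of all orthogonal conjugates of $(A-D_j)_+$, where $A\in\mathcal A_j$ and $A-D_j$ has at most one negative eigenvalue.
- $\mathcal B_{j-1}$ consists of all orthogonal conjugates of $(B+D_j)_+$, where $B\in\mathcal B_j$ and $B+D_j$ has at most one negative eigenvalue.

**Definition 1 (Level of imbalance).** A *splitting* of $D$ at a hidden layer $1\le l<L$ is an identity
$$D_l=(A+uu^T)-(B+vv^T),\qquad A\in\mathcal A_l,\quad B\in\mathcal B_l,\quad u,v\in\mathbb R^h .$$
Its *cost* is $|u|^2+|v|^2$. The level $\Delta(D)$ is the infimum of the costs of all splittings.

**Theorem 2 (Guaranteed rate).** *Let $D$ be the imbalance of some network, and let $\Delta=\Delta(D)$. Then*
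$$\Big(\frac\Delta2\Big)^{L-1}\le\alpha^*(D)\le\frac{L^2}4\,\big[5L(\|D\|+\Delta)\big]^{L-2}\,\Delta .\tag{2}$$
*Moreover, for every data matrix of rank $r$:*

1. *If $\Delta>0$, then from every network with imbalance $D$ and for every target, $\mathcal L(t)$ converges to $\mathcal L^*$ exponentially, at rate at least $2\lambda_r(\Sigma_x)(\Delta/2)^{L-1}$.*
2. *If $\Delta=0$, then for some target, some network with imbalance $D$ is an equilibrium with $\mathcal L>\mathcal L^*$.*

**Corollary 3 (Two layers).** *For $L=2$, we have $\alpha^*=\Delta=\lambda_r(D_1)_++\lambda_m(-D_1)_+$.*

*Proof.* A splitting has $D_1\preceq A+uu^T$ with $\operatorname{rank}A<r$, so $|u|^2\ge\lambda_r(D_1)$. Likewise $|v|^2\ge\lambda_m(-D_1)$. The spectral decomposition of $D_1$ gives a splitting of the stated cost. Finally, $\alpha(W)\ge\lambda_r(W_1W_1^T)+\lambda_m(W_2^TW_2)\ge\Delta$, and (2) gives $\alpha^*\le\Delta$. ∎

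Thus $\Delta$ extends the level of imbalance of Min et al. (2021).

**Remark 4.** For every ratio $\|D\|/\Delta\ge1$, both sides of (2) are attained up to factors depending on $L$. Let $R\ge\delta>0$ and $L\ge3$.

- The scalar network with $c=(0,\delta,R,\dots,R)$ has $\Delta=\delta$, $\|D\|=R$ and $\alpha^*=\delta R^{L-2}$.
- Take $r=h=2$, $m=1$, $W_L=0$, and all other layers equal to $\operatorname{diag}(\sqrt R,\sqrt\delta)$. Every splitting has $\operatorname{rank}A\le1$ and $A+uu^T\succeq\delta I$, and cost $\delta$ is attained. So again $\Delta=\delta$ and $\|D\|=R$, but now $\alpha(W)=\delta^{L-1}$.

Although its definition involves rotations at every layer, the level can be computed exactly.

**Theorem 5 (Computing the level).** *The level $\Delta(D)$ is the least of the values of $(L-1)2^{L-2}$ linear programs. Each has $O(Lh^2)$ variables and constraints, and depends on $D$ only through right-hand sides that are linear in $\lambda(D_1),\dots,\lambda(D_{L-1})$. In particular, the spectra with $\Delta=0$ form a finite union of polyhedral cones.*

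The programs come from the solution of Horn's problem. The next corollary shows that this problem cannot be avoided.

**Corollary 6 (Four layers).** *Let $L=4$ and $r=m=1$. Suppose $D_1$ has exactly one positive eigenvalue and $D_3$ has exactly one negative eigenvalue. Then $\Delta=0$ if and only if $D_2=A-B$ for symmetric $A,B$ with the spectra of $(-D_1)_+$ and $(D_3)_+$.*

*Proof.* Here $\mathcal A_1=\mathcal B_3=\{0\}$, so the hypotheses bound the cost away from zero at $l=1$ and $l=3$. The sets $\mathcal A_2$ and $\mathcal B_2$ are the conjugacy classes of $(-D_1)_+$ and $(D_3)_+$, which are compact. ∎

Every instance of Horn's problem takes this form after shifting the matrices by multiples of the identity.

### 3.3 Proof of the Main Results

We use three lemmas. The first and third are proved in Appendix A.

Fix $l<L$ and a unit vector $x\in\mathbb R^r$. For $W=(W_1,\dots,W_l)$, put $f(W)=W_{l:1}x$. A *state* is a triple $(W,M,u)$, with $M\in\mathbb R^{h\times h}$ and $u\in\mathbb R^h$, such that $Mf(W)=Mu=0$. Its *invariants* are
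$$D_1(W),\ \dots,\ D_{l-1}(W),\qquad W_lW_l^T+uu^T-M^TM,\qquad MM^T .\tag{3}$$
Let $\rho$ be the sum of their spectral norms. Then $|u|^2$, $\|M\|^2$ and all $\|W_j\|^2$ are at most $\rho$.

The first lemma exchanges the signal $f$ for the vector $u$, in either direction.

**Lemma 7 (Exchange).**

*(a) For each state $(W,M,0)$ there is a state $(W',M',u)$ with the same invariants, such that $f(W')=0$ and $|u|^2\le|f(W)|^{2/l}$.*

*(b) For each state $(W',M',u)$ with $f(W')=0$ there is a state $(W,M,0)$ with the same invariants, such that $|f(W)|^2\le l\rho^{l-1}|u|^2$.*

Taking $M$ to be the next layer identifies the sets in our recursion.

**Lemma 8.** *The set $\mathcal A_l$ consists exactly of the matrices $W_lW_l^T$, where $(W_1,\dots,W_l)$ has imbalances $D_1,\dots,D_{l-1}$ and $W_{l:1}$ is not injective.*

*Proof.* For $l=1$ this is the definition. Assume it for $l$.

Suppose $(W_1,\dots,W_{l+1})$ has the given imbalances and $W_{l+1:1}x=0$ for a unit vector $x$. Apply Lemma 7(a) with $M=W_{l+1}$. By induction $A=W_l'W_l'^T\in\mathcal A_l$, and
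$$A-D_l=M'^TM'-uu^T,\qquad M'u=0.\tag{4}$$
So $A-D_l$ has at most one negative eigenvalue, and its positive part is $M'^TM'$. This is conjugate to $M'M'^T=W_{l+1}W_{l+1}^T$.

Conversely, each element of $\mathcal A_{l+1}$ has the form $M'M'^T$, where (4) holds for some $A\in\mathcal A_l$ and some $u$. By induction $A=W_l'W_l'^T$, with $f(W')=0$ for some unit $x$. Apply Lemma 7(b) and set $W_{l+1}=M$. The resulting network has imbalances $D_1,\dots,D_l$, maps $x$ to zero, and has $W_{l+1}W_{l+1}^T=M'M'^T$. ∎

The reversed network $(W_L^T,\dots,W_{l+1}^T)$ has imbalances $-D_{L-1},\dots,-D_{l+1}$. Both lemmas therefore have mirror versions for $\mathcal B_l$ and $W_{l+1}^TW_{l+1}$.

**Lemma 9.** *If $D$ has a splitting, then it has one of cost $\Delta$ with $\|A\|,\|B\|\le4L(\|D\|+\Delta)$.*

**Proof of Theorem 2.** *Lower bound.* Let $D(W)=D$, and put
$$a_l=\min_{|x|=1}|W_{l:1}x|^2,\qquad b_l=\min_{|y|=1}|W_{L:l+1}^Ty|^2,\qquad a_0=b_L=1 .$$
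Fix $1\le l<L$. Lemma 7(a) with $M=0$, followed by Lemma 8, gives $W_lW_l^T=A+uu^T$ with $A\in\mathcal A_l$ and $|u|^2\le a_l^{1/l}$. Together with the mirror statement, this is a splitting. Hence
$$\Delta\le a_l^{1/l}+b_l^{1/(L-l)},\qquad 1\le l<L.\tag{5}$$
Let $j$ be the first index in $\{1,\dots,L-1\}$ with $a_j<(\Delta/2)^j$, or let $j=L$ if there is none. Then $a_{j-1}\ge(\Delta/2)^{j-1}$, and $b_j\ge(\Delta/2)^{L-j}$ by (5). The $j$-th term in the definition of $\alpha(W)$ is at least $a_{j-1}b_j\ge(\Delta/2)^{L-1}$.

*Upper bound.* Take the splitting from Lemma 9 and put $R=5L(\|D\|+\Delta)$. Apply Lemma 8 and then Lemma 7(b), with $M'=0$, on both sides. In each case $\rho\le R$.

We obtain two halves with $W_lW_l^T=A+uu^T$ and $W_{l+1}^TW_{l+1}=B+vv^T$. They form a network with imbalance $D$ and $\|W_j\|^2\le R$ for all $j$. For some unit vectors $x,y$,
$$|W_{l:1}x|^2\le lR^{l-1}|u|^2,\qquad |W_{L:l+1}^Ty|^2\le(L-l)R^{L-l-1}|v|^2 .$$
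Test $\alpha(W)$ on $G=yx^T$. Each of the $l$ terms with $j\le l$ is at most $(L-l)R^{L-2}|v|^2$. Each of the other $L-l$ terms is at most $lR^{L-2}|u|^2$. Thus $\alpha(W)\le l(L-l)R^{L-2}\Delta$, which proves (2).

The first assertion now follows from (1). If $\Delta=0$, all the terms just estimated vanish. The network is then an equilibrium for the target $\Theta=W_{L:1}-yx^T\Sigma_x^{-1}$, and $\mathcal L>\mathcal L^*$. ∎

Square hidden layers are needed only in Lemma 7(b). The lower bound therefore holds for unequal widths too, if "conjugates of $S$" is read as all matrices $MM^T$ of the appropriate size with $M^TM=S$.

The remaining proofs use two classical facts about real symmetric $h\times h$ matrices.

**(H)** The set $\mathcal H$ of triples $(\lambda(S),\lambda(S'),\lambda(S+S'))$ is a linear image of the hive cone, an explicit cone given by $O(h^2)$ linear inequalities in $O(h^2)$ variables (Knutson and Tao, 1999; Fulton, 2000).

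**(I)** Let $\lambda(S)=\gamma$. A decreasing vector $\beta$ equals $\lambda(S+P)$ for some $P\succeq0$ of rank at most $k$ if and only if $\gamma_i\le\beta_i$ for $i\le h$ and $\beta_{i+k}\le\gamma_i$ for $i\le h-k$ (Thompson, 1976).

**Proof of Theorem 5.** The sets $\mathcal A_j$ and $\mathcal B_j$ are closed under conjugation, so they are described by spectra. Membership in $\mathcal A_1$ is a linear condition on the spectrum.

A step from a spectrum $a$ in $\mathcal A_j$ to a spectrum $a'$ in $\mathcal A_{j+1}$ is possible exactly when some $\xi$ satisfies
$$(\xi,\lambda(D_j),a)\in\mathcal H,\qquad \xi_1,\dots,\xi_{h-1}\ge0,\qquad a'=\xi_+ .$$
By (H), these are linear constraints once the sign of $\xi_h$ is fixed. The steps for $\mathcal B_j$ are the same, and there are $L-2$ steps in total.

At layer $l$, let $\bar a$ and $\bar b$ be the spectra of $A+uu^T$ and $B+vv^T$. They are constrained by (I) with $k=1$, and by $(\bar b,\lambda(D_l),\bar a)\in\mathcal H$. The cost is the sum of the two increases in trace, which is linear. This gives one linear program for each $l$ and each choice of signs. ∎

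## 4 The Level of Imbalance at Initialization

### 4.1 Orthogonal Hidden Layers

When the inner layers are orthogonal, the recursion can be solved by hand.

**Proposition 10.** *Let $L\ge4$ and $h\ge\max\{r,m\}$, and let $W_2,\dots,W_{L-1}$ be orthogonal. For $j\in\{1,L\}$, let $J_j$ be the smallest interval containing $\min\{1,\sigma^2\}$ for every singular value $\sigma$ of $W_j$. Then $\Delta=\operatorname{dist}(J_1,J_L)$.*

*Proof.* We have $-D_1=I-W_1W_1^T$. By (I), as $A$ ranges over $\mathcal A_1$, the least eigenvalue of $A-D_1$ ranges over $[1-\sigma_{\max}^2(W_1),\,1-\sigma_{\min}^2(W_1)]$. Each value is attained with all other eigenvalues equal to one.

The inner imbalances vanish, so $\mathcal A_2=\dots=\mathcal A_{L-1}$. The members of this set have least eigenvalue in $1-J_1$, and they include $\operatorname{diag}(1,\dots,1,1-t)$ for every $t\in J_1$. The same holds for $\mathcal B_1=\dots=\mathcal B_{L-2}$ with $J_L$. These diagonal matrices give a splitting at $l=2$ of cost $\operatorname{dist}(J_1,J_L)$.

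A splitting at $2\le l\le L-2$ reads $A+uu^T=B+vv^T$, so its cost is at least $|\lambda_h(A)-\lambda_h(B)|$. At $l=1$ the same holds with $A-D_1$ in place of $A$, and replacing $\lambda_h(A-D_1)$ by its positive part does not increase the difference. The case $l=L-1$ is symmetric. ∎

Standard orthogonal initialization therefore has $\Delta=0$. Multiplying its last layer by $\theta\in[0,1)$ raises the level to $1-\theta^2$.

### 4.2 Gaussian Initialization

**Theorem 11 (Sharp width thresholds).** *Let all weights be independent $\mathcal N(0,\sigma^2)$. Let $h\to\infty$ with $r/h\to\nu$ and $m/h\to\mu$, where $\nu,\mu\in(0,\infty)$. There is $c=c(\nu,\mu)>0$ such that the following hold with probability tending to one.*

1. *For $L=2$, we have $\Delta\ge ch\sigma^2$ if $\sqrt\nu+\sqrt\mu<\sqrt2$, and $\Delta=0$ if $\sqrt\nu+\sqrt\mu>\sqrt2$.*
2. *For $L=3$, we have $\Delta\ge ch\sigma^2$ if $\max\{\nu,\mu\}<3-2\sqrt2$, and $\Delta=0$ if $\max\{\nu,\mu\}>3-2\sqrt2$.*
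3. *For $L\ge4$, we have $\Delta=0$. This holds for arbitrary $r,m\ge2$, fixed or growing.*

With two or three layers, a width above the threshold thus gives a rate of order at least $\lambda_r(\Sigma_x)(h\sigma^2)^{L-1}$, simultaneously for all targets.

The third assertion does not say that the sampled network fails to train. It says that this network has the same imbalance as one that does fail. Any convergence proof for deeper Gaussian networks that covers all targets must therefore use more than these conservation laws.

The proof, given in Appendix B, rests on two lemmas. In both, $G$ and $G'$ are independent matrices with independent $\mathcal N(0,1/h)$ entries, and the conclusions hold with probability tending to one.

**Lemma 12.** *Let $G$ be $h\times a$ and $G'$ be $h\times b$, with $a/h\to a_0>0$ and $b/h\to b_0>0$. Put $S=GG^T-G'G'^T$. If $\sqrt{a_0}+\sqrt{b_0}<\sqrt2$ and $a_0\le b_0$, then $\lambda_a(S)\ge c(a_0,b_0)>0$. If $\sqrt{a_0}+\sqrt{b_0}>\sqrt2$, then $S$ has fewer than $a$ positive eigenvalues.*

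**Lemma 13.** *There is an absolute constant $c>0$ with the following property. Let $G,G'$ be $h\times h$, and put $A=GG^T$ and $B=G'G'^T$. Let $a,b$ be any decreasing vectors with*
$$\|a-\lambda(A)\|_\infty\le c,\quad \|b-\lambda(B)\|_\infty\le c,\quad \textstyle\sum_ia_i=\operatorname{tr}A,\quad \sum_ib_i=\operatorname{tr}B .$$
*Then $A-B=\tilde A-\tilde B$ for some symmetric $\tilde A,\tilde B$ with spectra $a,b$.*

Lemma 13 explains the change at four layers. This is the first depth with two adjacent square layers, and the imbalance between them can absorb any small trace-preserving change of their spectra.

## 5 Conclusion

For linear networks with a common hidden width, we characterized the imbalances that guarantee exponential convergence at every depth. A single computable level decides the question and bounds the optimal rate on both sides. Under Gaussian initialization, the level is positive above an explicit width for two and three layers, and it vanishes for wide networks of greater depth.

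Three questions remain open: the exact value of $\alpha^*$ between the two bounds in (2), the converse for unequal hidden widths, and whether $\Delta$ can be computed in time polynomial in the depth.

## Appendix A. Proofs of Lemmas 7 and 9

### Proof of Lemma 7

*The flow.* Write $f_j=W_{j:1}x$ and $f=f_l$. For $f\ne0$ and $t\ge0$, define
$$T=\sum_{j=1}^l|f_{j-1}|^2\,W_{l:j+1}W_{l:j+1}^T,\qquad S=2tI+\frac{M^TM}{|f|^2},\qquad k=(T^{-1}+S)^{-1}f,\qquad g=T^{-1}k .$$
Here $T\succeq|f_{l-1}|^2I\succ0$. Starting from a point with $Mf=0$, consider
$$\dot W_j=-W_{l:j+1}^T\,g\,f_{j-1}^T,\qquad \dot M=\frac{Mkf^T}{|f|^2},\tag{6}$$
and put $u=\sqrt{2t}\,f$. Then $\dot f=-Tg=-k$, so $\frac d{dt}(Mf)=0$. Thus $(W,M,u)$ remains a state.

*The invariants are conserved.* For $j<l$ we have $\dot W_jW_j^T=W_{j+1}^T\dot W_{j+1}$, so $D_j(W)$ is constant. Since $Mf=0$, we have $\dot MM^T=0$, so $MM^T$ is constant. Finally,
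$$\frac d{dt}\big(W_lW_l^T+2tff^T-M^TM\big)=ef^T+fe^T,\qquad e=f-g-Sk,$$
and $e=0$ by the definition of $k$. In particular, the state stays bounded.

*The rate of exchange.* Put $p=f^Tk>0$. Then
$$\frac d{dt}|f|^2=-2p,\qquad \frac d{dt}|u|^2=2(|f|^2-2tp).$$
We have $S\succeq2tI$ and $Sf=2tf$. The first fact gives the upper bound below, and the second, with Cauchy–Schwarz, gives the lower bound:
$$\frac{|f|^4}{f^TT^{-1}f+2t|f|^2}\le p\le\frac{|f|^2}{\|T\|^{-1}+2t}.\tag{7}$$
Rearranging,
$$\frac{2p}{\|T\|}\le\frac d{dt}|u|^2\le2p\,\frac{f^TT^{-1}f}{|f|^2}.$$

For any vector $y$, we have $|W_{l:j+1}^Ty|\,|f_j|\ge|y^Tf|$. The inequality of arithmetic and geometric means then gives
$$y^TTy\ge(y^Tf)^2\sum_{j=1}^l\frac{|f_{j-1}|^2}{|f_j|^2}\ge l\,|f|^{-2/l}(y^Tf)^2 .$$
Taking $y=T^{-1}f$ yields $f^TT^{-1}f\le|f|^{2/l}/l$. Also $\|T\|\le l\rho^{l-1}$. Therefore
$$\frac d{dt}\Big(|u|^2+|f|^{2/l}\Big)\le0,\qquad \frac d{dt}\Big(l\rho^{l-1}|u|^2+|f|^2\Big)\ge0.\tag{8}$$

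*Part (a).* We may assume $f\ne0$. Run (6) forward from $t=0$. By (7), $p\le\|T\||f|^2$, so $f$ does not reach zero in finite time and the solution is global. Since $|f|^2=|u|^2/(2t)$ and $u$ is bounded, $f\to0$. By the first inequality in (8), any limit point of the state has the required properties.

*Part (b).* We may assume $u\ne0$. We claim that arbitrarily close to $W'$ there is $W''$ with $f(W'')=\varepsilon u$ for some $\varepsilon>0$. We use induction on $l$.

- If $f_{l-1}\ne0$, which includes the case $l=1$, add $\varepsilon uf_{l-1}^T/|f_{l-1}|^2$ to the last layer.
- If $f_{l-1}=0$, replace the last layer, which is square, by a nearby invertible matrix $W_l''$. Then apply the claim to the first $l-1$ layers and the vector $(W_l'')^{-1}u$.

The triple $(W'',M',u)$ is a state, and $u=\sqrt{2t_0}\,f(W'')$ for $t_0=1/(2\varepsilon^2)$. Run (6) backward from $t_0$. The norm $|f|$ increases in this direction and the state is bounded, so the solution reaches $t=0$, where the third component vanishes. By the second inequality in (8), it arrives with
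$$|f|^2\le\big(l(\rho'')^{l-1}+\varepsilon^2\big)|u|^2,$$
where $\rho''$ is computed from the invariants of $(W'',M',u)$.

As $W''\to W'$, we have $\varepsilon\to0$, and these invariants converge to those of $(W',M',u)$. The endpoints are bounded, and any limit point of them is the required state. ∎

### Proof of Lemma 9

Unwinding the recursion as in (4), a splitting with given $(l,u,v)$ amounts to a network $V=(V_1,\dots,V_L)$ with $r-1$ inputs and $m-1$ outputs, together with vectors $z_j$ for $j\ne l$, such that
$$\begin{aligned}
D_j&=D_j(V)+z_jz_j^T, & V_{j+1}z_j&=0 && (j<l),\\
D_l&=D_l(V)+uu^T-vv^T,\\
D_j&=D_j(V)-z_jz_j^T, & V_j^Tz_j&=0 && (j>l).
\end{aligned}\tag{9}$$
The correspondence is $A=V_lV_l^T$ and $B=V_{l+1}^TV_{l+1}$. Matrices with no rows or no columns are allowed.

Pairing the $j$-th equation with $z_jz_j^T$ gives $|z_j|^2\le\|D_j\|$. Hence
$$\sum_j\|D_j(V)\|\le\varepsilon:=2\|D\|+|u|^2+|v|^2,$$
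and the numbers $\|V_j\|^2$ differ from one another by at most $\varepsilon$. Consequently $\|V_1\|_F$ attains its minimum over the solutions of (9).

*At a minimizer, $V_{L:1}=0$.* Let $\mathcal M$ be the set of all $(V,z)$ that satisfy the orthogonality relations in (9) and have the same set of nonzero $z_j$ as the minimizer. Each $V_j$ occurs in at most one relation, so $\mathcal M$ is a smooth manifold.

Fix $j$ and a symmetric matrix $Z$, and consider
$$V_j\mapsto e^{sZ}V_j,\qquad V_{j+1}\mapsto V_{j+1}e^{-sZ},\qquad z_j\mapsto e^{\pm sZ}z_j,$$
with the sign of $z_jz_j^T$ in (9), and with $z_l=0$. These maps preserve $\mathcal M$ and the function $F=\frac12\|V_{L:1}\|_F^2$. Their generator is the Euclidean gradient of $\frac12\operatorname{tr}Z(D_j(V)\pm z_jz_j^T)$. The gradient flow of $F$ on $\mathcal M$ is orthogonal to all these generators, so it preserves (9).

Scaling $V_1$ also preserves $\mathcal M$, so along this flow $\frac d{dt}\frac12\|V_1\|_F^2=-2F$. Minimality forces $F=0$.

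*The norm bound.* Put $\varrho=\max_j\|V_j\|^2$. As in the usual estimate for approximately balanced networks (Arora et al., 2019), replace $(V_jV_j^T)^j$ by $(V_{j+1}^TV_{j+1})^j$ successively inside $V_{L:1}V_{L:1}^T$. This gives
$$\|V_{L:1}V_{L:1}^T-(V_LV_L^T)^L\|\le\sum_jj\,\|D_j(V)\|\,\varrho^{L-1}\le L\varepsilon\varrho^{L-1}.$$
If $\varrho>\varepsilon$, then
$$\varrho^L-L\varepsilon\varrho^{L-1}\le(\varrho-\varepsilon)^L\le\|V_L\|^{2L}\le L\varepsilon\varrho^{L-1}.$$
In all cases, $\varrho\le2L\varepsilon$.

Apply this bound to a sequence of splittings, at one fixed $l$, whose costs tend to $\Delta$. The conditions (9) are closed, so a limit point proves the lemma. ∎

## Appendix B. Proofs of Lemmas 12 and 13 and Theorem 11

Statements about random matrices below hold with probability tending to one. We use two standard facts.

First, the singular values of a $p\times q$ standard Gaussian matrix, with $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

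Second, let $s=\lambda(GG^T)$ for an $h\times h$ matrix $G$ with $\mathcal N(0,1/h)$ entries. The empirical distribution of $s$ tends to the Marchenko–Pastur law, which has no atoms and has support $[0,4]$. Setting $s_{h+1}=0$, it follows that
$$s_1\to4,\qquad\max_{i\le h}\,(s_i-s_{i+1})\to0.\tag{10}$$

### Proof of Lemma 12

Write $S=ZJZ^T$, with $Z=[G,G']$ and $J=\operatorname{diag}(I_a,-I_b)$.

If $a_0+b_0<1$, then $Z$ has full column rank and $\lambda_a(S)\ge\sigma_{\min}^2(Z)\ge c$.

Suppose $a_0+b_0>1$, which is always so under the second hypothesis. Write $Z=(ZZ^T)^{1/2}[O,O']$. Then $ZZ^T\succeq cI$, and
$$S=(ZZ^T)^{1/2}(2OO^T-I)(ZZ^T)^{1/2}.$$
The matrix $O^TO$ is an $a\times a$ corner of a uniformly random projection of rank $h$ in $\mathbb R^{a+b}$. Define acute angles by
$$\sin^2\theta=\frac1{a_0+b_0},\qquad\sin^2\phi=\frac{a_0}{a_0+b_0}.$$
The least eigenvalue of this corner converges in probability to $\sin^2((\theta-\phi)_+)$ (Wachter, 1980; Johnstone, 2008). Hence $\lambda_a(S)\ge c$ if $\theta>\phi+\pi/4$, and $S$ has fewer than $a$ positive eigenvalues if $\theta<\phi+\pi/4$. Both claims now follow from
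$$\frac{\sin(\phi+\pi/4)}{\sin\theta}=\frac{\sqrt{a_0}+\sqrt{b_0}}{\sqrt2},$$
noting that $\phi\le\pi/4$ when $a_0\le b_0$.

If $a_0+b_0=1$ under the first hypothesis, delete a small fraction of the rows of $Z$. The previous case applies to the resulting principal submatrix of $S$, and interlacing finishes the proof. ∎

### Proof of Lemma 13

We use the event $\|A\|,\|B\|\le5$. For an orthogonal projection $P$ and a symmetric matrix $H$, put $q_H(P)=\|(I-P)HP\|_F$.

*Step 1: $A$ and $B$ have no common nearly invariant subspace.* We show that for an absolute constant $\varepsilon>0$, every projection of every rank $k$ satisfies
$$q_A(P)^2+q_B(P)^2\ge\varepsilon^2\min\{k,h-k\}.\tag{11}$$
By symmetry, assume $1\le k\le h/2$. Put $n=h-k$ and $N=kn$.

For fixed $P$, the block $(I-P)AP$ has the law of $G_2G_1^T$, where $G_1$ and $G_2$ are the first $k$ and last $n$ rows of $G$. Given $G_1$, this block has density at most $(h/2\pi)^{N/2}\det(G_1G_1^T)^{-n/2}$ on $\mathbb R^N$.

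The determinant is a product of $k$ independent variables $\chi_d^2/h$, each with $d\ge n+1$. Since $h\le2n$,
$$\mathbb E\,(\chi_d^2/h)^{-n/2}\le\frac{(h/2)^{n/2}\,\Gamma(1/2)}{\Gamma((n+1)/2)}\le C^n .$$
A ball of radius $t\sqrt k$ in $\mathbb R^N$ has volume at most $(2\pi et^2/n)^{N/2}$. Enlarging the absolute constant $C$, we obtain
$$\mathbb P\big(q_A(P)\le t\sqrt k\big)\le(Ct)^N .$$
The same bound holds independently for $B$.

Suppose some $P_0$ of rank $k$ violates (11). Then every $P$ of rank $k$ with $\|P-P_0\|\le\varepsilon$ has $q_A(P),q_B(P)\le16\varepsilon\sqrt k$. These projections have invariant probability measure at least $(\varepsilon/C)^N$, because the Grassmannian is covered by $(C/\varepsilon)^N$ such balls (Szarek, 1982). By Fubini's theorem and Markov's inequality, a violation together with $\|A\|,\|B\|\le5$ has probability at most
$$(16C\varepsilon)^{2N}(C/\varepsilon)^N\le2^{-N}$$
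for small enough $\varepsilon$. Summing over $k$ proves (11).

*Step 2: Horn's inequalities hold with slack.* For a complete flag $F$ and a set $I=\{i_1<\dots<i_k\}$, let $\Omega_I(F)$ consist of the $k$-dimensional subspaces $E$ with $\dim(E\cap F_{i_p})\ge p$ for all $p$. Call a triple $(I_1,I_2,I_3)$ of $k$-element sets, with $1\le k<h$, *essential* if the corresponding varieties meet in exactly one point for three generic complex flags. We use the following results (Klyachko, 1998; Belkale, 2001; Fulton, 2000).

- Three decreasing vectors $\xi^1,\xi^2,\xi^3$ of total sum zero are the spectra of real symmetric matrices summing to zero if and only if $\sum_{s=1}^3\sum_{i\in I_s}\xi_i^s\le0$ for every essential triple.
- If $F_i$ is spanned by the first $i$ eigenvectors of $H$, and $P$ projects onto some $E\in\Omega_I(F)$, then $\operatorname{tr}(PH)\ge\sum_{i\in I}\lambda_i(H)$.

We strengthen the second statement. The subspace $e^{-tH}E$ stays in $\Omega_I(F)$, and its projection satisfies
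$$\dot P=-(I-P)HP-PH(I-P).$$
With $q=q_H(P)$, this gives $\frac d{dt}\operatorname{tr}(PH)=-2q^2$ and $|\dot q|\le3\|H\|q$. Integrating over $t\ge0$ yields
$$\sum_{i\in I}\lambda_i(H)\le\operatorname{tr}(PH)-\frac{q_H(P)^2}{3\|H\|}.\tag{12}$$

For an essential triple and generic real flags, the unique common point is fixed by complex conjugation, so it is real. By compactness, a real common point exists for all real flags.

Take the eigenflags of $H_1=A$, $H_2=-B$ and $H_3=B-A$, and add the three inequalities (12) at such a point. The traces cancel, and (11) gives
$$\sum_{s=1}^3\sum_{i\in I_s}\lambda_i(H_s)\le-\frac{\varepsilon^2}{15}\min\{k,h-k\}.$$

*Step 3: perturbing the spectra.* If a vector has sum zero and entries bounded by $c$ in absolute value, any $k$ of its entries sum to at most $c\min\{k,h-k\}$. So for $c=\varepsilon^2/30$, every essential inequality still holds after replacing $\lambda(A),\lambda(B)$ by $a,b$. The new spectra are therefore realized by matrices summing to zero. Conjugating all three makes the third equal to $B-A$. ∎

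### Proof of Theorem 11

The level is homogeneous of degree one in $D$, so we may take $\sigma^2=1/h$.

**Two layers.** Combine Corollary 3 with Lemma 12, applied to $D_1$ and to $-D_1$.

**Three layers, large width.** A splitting at $l=1$ has $|u|^2\ge\lambda_r(D_1)$, and one at $l=2$ has $|v|^2\ge\lambda_m(-D_2)$. By Lemma 12 with $b_0=1$, both eigenvalues are at least a positive constant when $\max\{\nu,\mu\}<(\sqrt2-1)^2=3-2\sqrt2$.

**Three layers, small width.** By symmetry, assume $\nu>3-2\sqrt2$. Then $D_1$ has fewer than $r$ positive eigenvalues. Put
$$s=\lambda(W_2^TW_2),\qquad\gamma=\lambda(-D_1),\qquad\delta=\lambda(D_2).$$
We first show that
$$\gamma_i\le s_{i+1}\quad\text{and}\quad\delta_i\le s_{i+1}\qquad(1\le i\le h).\tag{13}$$

Let $E_i$ be spanned by the eigenvectors of $W_2^TW_2$ of index at least $i$. Let $E_i'\subset E_i$ be spanned by those with eigenvalue at least $s_i-\varepsilon$. For a small fixed $\varepsilon$, every $E_i'$ has dimension at most $r/4$.

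Since $W_1$ is independent of $W_2$, the singular value bound and a union bound give $|W_1^Ty'|\ge c_1|y'|$ on all the $E_i'$. They also give $\|W_1\|\le C_1$.

Write a unit vector in $E_i$ as $y=y'+y''$, with $y'\in E_i'$ and $y''\perp E_i'$. Then
$$-y^TD_1y\le s_i-\varepsilon|y''|^2-|W_1^Ty|^2,\qquad c_1|y'|\le|W_1^Ty|+C_1|y''| .$$
By the second inequality, the two subtracted terms in the first sum to at least a constant $c_2>0$. The min–max principle gives $\gamma_i\le s_i-c_2$, and (10) gives $\gamma_i\le s_{i+1}$. The argument for $\delta$ is the same.

Set $\beta_i=s_{i+1}$ for $i\le h$, so that $\beta_h=0$. We have $\beta_{i+r-1}\le\gamma_i$ whenever $i+r-1\le h$. For $i+r-1<h$ this is (I). For $i+r-1=h$ it holds because $-D_1$ has fewer than $r$ negative eigenvalues. By (13) and (I), there is $A\in\mathcal A_1$ with $\lambda(A-D_1)=\beta$.

Similarly, $\beta'=(\beta_1,\dots,\beta_{h-1},\delta_h)$ satisfies $\delta_i\le\beta_i'$ and $\beta_{i+m-1}'\le\delta_i$. So $\beta'=\lambda(B'+D_2)$ for some $B'\in\mathcal B_2$. Since $\delta_h\le0$, the positive part of $\beta'$ is $\beta$. Hence $A-D_1\in\mathcal B_1$, and $D_1=A-(A-D_1)$ is a splitting of cost zero.

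**Four or more layers.** Let $w_1,w_2$ be the first two columns of $W_1$. For $\theta\ge0$, the matrix
$$A_1=W_1W_1^T-w_1w_1^T+\theta w_2w_2^T$$
belongs to $\mathcal A_1$. Moreover,
$$A_1-D_1=W_2^TW_2-w_1w_1^T+\theta w_2w_2^T$$
has at most one negative eigenvalue.

The trace of its positive part is at most $\|W_2\|_F^2$ at $\theta=0$, and at least $\|W_2\|_F^2$ at $\theta=|w_1|^2/|w_2|^2=1+o(1)$. Choose an intermediate $\theta$ that gives equality, and put $a=\lambda((A_1-D_1)_+)$. Every symmetric matrix with spectrum $a$ lies in $\mathcal A_2$.

With $s=\lambda(W_2^TW_2)$, fact (I) gives $a_i\ge s_{i+1}$ for all $i$, and $a_i\le s_{i-1}$ for $i\ge2$. Also $a_1\le4+o(1)$, because $W_2^TW_2+w_2w_2^T$ is the Gram matrix of an $(h+1)\times h$ Gaussian matrix. By (10), $\|a-s\|_\infty\to0$, and $a$ has the same sum as $s$.

The mirror construction gives a spectrum $b$ in $\mathcal B_{L-2}$ with the same two properties relative to $W_{L-1}^TW_{L-1}$.

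If $L=4$, apply Lemma 13 to $D_2=W_2W_2^T-W_3^TW_3$. It gives $D_2=\tilde A-\tilde B$ with spectra $a$ and $b$, which is a splitting of cost zero.

If $L\ge5$, apply Lemma 13 to $D_2$ with the spectra $a$ and $\lambda(W_3^TW_3)$. This shows that $W_3W_3^T\in\mathcal A_3$. Since $W_jW_j^T-D_j=W_{j+1}^TW_{j+1}\succeq0$, induction gives $W_{L-2}W_{L-2}^T\in\mathcal A_{L-2}$. A second application of Lemma 13, to $D_{L-2}$ with the spectra $\lambda(W_{L-2}W_{L-2}^T)$ and $b$, gives a splitting of cost zero. ∎
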